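\documentclass{llncs}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{tikz}

\newcommand{\opt}{\operatorname{opt}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}

\title{The parallel complexity of Steiner trees with given topology and length restrictions in rational polyhedral norms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\textbf{Keywords:} Steiner trees with given topology, length restrictions, polyhedral norms, P-completeness, parametric complexity

\begin{abstract}
We study shortest embeddings of a given tree with fixed terminals, subject to upper bounds on the lengths of the root-terminal paths. For the rectilinear plane, Ma{\ss}berg solved this problem by dynamic programming and scaling, and he named other metrics as a generalization.

We determine the parallel complexity of the problem for every fixed norm whose unit ball is a rational polytope. If the ball is a segment or a parallelogram, an optimal embedding can be computed in NC, and the trade-off curve between length and delay has $O(n)$ linear pieces for a tree on $n$ vertices. For every other such norm, including the hexagonal plane and rectilinear $3$-space, the decision problem is P-complete. This holds even if all numbers are written in unary and the terminals occupy a constant number of positions. For these norms the trade-off curve can have $2^{\Omega(n^{1/6})}$ pieces.
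\end{abstract}

\section{Introduction}

An instance $I=(S,T,r,p,l)$ of the {\sc Steiner Tree Problem with Given Topology and Length Restrictions} in a normed space $(\R^D,\|\cdot\|)$ specifies a tree $S$ on $n$ vertices, \emph{terminals} $T\subseteq V(S)$ with positions $p:T\to\R^D$, a \emph{root} $r\in T$ with $p(r)=0$, and bounds $l_t\in[0,\infty]$ for $t\in T$. The remaining vertices are \emph{Steiner points}. An \emph{embedding} is a map $\pi:V(S)\to\R^D$ that extends $p$. Different vertices may share a position. Let $d_\pi(v)$ be the length of the embedded $r$-$v$ path. The embedding is \emph{feasible} if
\[
 d_\pi(t)\le l_t\qquad\text{for all }t\in T,
\]
and we look for a feasible embedding that minimizes
\[
 c(\pi)=\sum_{\{v,w\}\in E(S)}\|\pi(v)-\pi(w)\|.
\]
The \emph{decision problem} asks, for integral data and an integer $K$, whether this minimum is at most $K$. The topology is \emph{full} if every terminal is a leaf and every Steiner point has degree $3$. For a feasible instance and $\tau\ge0$, let $\opt_I(\tau)$ be the minimum after adding $\tau$ to all restrictions. We call $\opt_I$ the \emph{trade-off curve}.

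Throughout, the norm is fixed and \emph{rational polyhedral}, that is, its unit ball $B$ is a polytope with rational vertices. Examples are $\ell_1$ and $\ell_\infty$ in every dimension, and the hexagonal norm $\max\{|x|,|y|,|x+y|\}$. The problem is then a linear program, so it belongs to P, and $\opt_I$ is convex and piecewise linear.

The problem comes from the construction of repeater trees in VLSI design \cite{BHMRV}. There the total length models power consumption and the path lengths model signal delays, so the trade-off curve gives the price of a faster signal. Other norms correspond to further wiring directions or to a third dimension.

For the rectilinear plane, Ma{\ss}berg \cite{Massberg} proved that integral instances have half-integral optimal embeddings, and derived a combinatorial polynomial time algorithm from a dynamic program along the tree. He mentions the extension to other metrics but does not treat it. Held and Rockel \cite{HR} gave a minimum cost flow formulation for the rectilinear plane, and hence a strongly polynomial algorithm. In fixed dimension the linear program has bounded treewidth. Such programs can be solved approximately in nearly linear time \cite{DLY}, and for bounded treedepth there are exact algorithms with polylogarithmic parallel time \cite{CEHRW}. General linear programming is P-complete \cite{DLR}, but that reduction copies the wiring of a circuit into the constraints. In our problem an edge of the tree transmits only $D+1$ numbers. We are not aware of an earlier hardness result for it.

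We prove a dichotomy. If $B$ is a segment or a parallelogram, the problem is in NC, even with binary input, and every trade-off curve has at most $4n+1$ pieces (Theorem~\ref{thm:nc}). For every other rational polyhedral norm the decision problem is P-complete, even for full topologies, unary input and a constant number of terminal positions (Theorem~\ref{thm:hard}). For the same norms the trade-off curve can have $2^{\Omega(n^{1/6})}$ pieces (Theorem~\ref{thm:curve}).

This limits how far the methods for the rectilinear plane extend to these norms. A single pass of dynamic programming over a tree of bounded degree, with polynomially many explicitly given states per vertex, runs in NC. So it cannot solve the problem, even for unary input, unless $\mathrm{NC}=\mathrm{P}$. A dynamic program that lists the pieces of its value functions needs superpolynomial time unconditionally. Finally, minimum cost flows with unary data can be found in randomized NC by weighted matching \cite{MVV}. Hence there is no logspace reduction to such flow problems unless $\mathrm{P}\subseteq\mathrm{RNC}$.

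Our reduction starts from the theorem of Helmbold and Mayr \cite{HM} that iterating maps $z\mapsto|z-\rho|$ is P-complete. Several other ideas have predecessors. Such folds are relaxed to linear inequalities in \cite{BN} and used to interpolate a parabola in \cite{Yarotsky}. Pr\r{u}\v{s}a and Werner \cite{PW} encode long coefficients by gadgets with small ones. Exponentially many breakpoints occur in Zadeh's flow networks \cite{Zadeh}, which need exponentially large numbers.

Section~\ref{sec:nc} treats the rectilinear plane. In Section~\ref{sec:fold} we build a tree that computes a sequence of folds, provided that we may charge costs with many binary digits for the delays at its terminals. Section~\ref{sec:parts} provides some building blocks, and in Section~\ref{sec:chains} we use them to simulate these costs by subtrees with small data. The lower bounds follow in Section~\ref{sec:lower}.

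\section{Dynamic programming in the plane}
\label{sec:nc}

We begin with the easy side of the dichotomy. That the rectilinear problem is dual to a flow problem is due to Held and Rockel \cite{HR}. The point here is that the flow values are small even if the coordinates are large.

\begin{theorem}\label{thm:nc}
Let $B$ be a rational segment ($D=1$) or a rational parallelogram ($D=2$). For integral instances given in binary, feasibility can be decided and an optimal embedding can be computed in NC. Every trade-off curve has at most $4n+1$ linear pieces.
\end{theorem}
\begin{proof}
After a rational linear map we are in the rectilinear plane, or on its $x$-axis, onto which every embedding can be projected. An instance is feasible if and only if the embedding that puts every Steiner point at its nearest terminal ancestor is feasible. This can be tested in NC.

Introduce variables $X_v^+,X_v^-,Y_v^+,Y_v^-$ for every vertex $v$, and put $h_v=X_v^++X_v^--Y_v^+-Y_v^-$. We minimize $\sum(h_v-h_u)$, summed over all edges from a parent $u$ to a child $v$, subject to
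\begin{align*}
 &X_v^\pm\ge X_u^\pm,\qquad Y_v^\pm\le Y_u^\pm &&\text{for all such edges},\\
 &X_t^+-X_t^-=p_x(t),\qquad Y_t^+-Y_t^-=p_y(t) &&\text{for all }t\in T,\\
 &X_t^+-Y_t^+\le (l_t+p_x(t)-p_y(t))/2 &&\text{for all }t\in T\text{ with }l_t<\infty,
\end{align*}
and $X_r^+=Y_r^+$. The third line says $h_t\le l_t$, and $h_r=0$. A solution gives the embedding $\pi(v)=(X_v^+-X_v^-,\,Y_v^+-Y_v^-)$, in which each edge has length at most $h_v-h_u$. Conversely, let $\pi$ be feasible and let $d^x(v)$ and $d^y(v)$ be the horizontal and vertical parts of $d_\pi(v)$. Then $X_v^\pm=(d^x(v)\pm\pi_x(v))/2$ and $Y_v^\pm=(-d^y(v)\pm\pi_y(v))/2$ form a solution of value $c(\pi)$.

All constraints bound differences of two variables. So the dual is an uncapacitated minimum cost flow problem with a node for each variable, an arc for each inequality, and two opposite arcs for each equation. The supplies are the coefficients of the objective. They are integers, and the positive ones sum to at most $4n$. Hence every basic flow takes values in $\{0,\dots,4n\}$.

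We may assume that $S$ has maximum degree $3$, by splitting vertices into copies whose variables are required to be equal. Then only $O(1)$ arcs meet the four nodes of a vertex. For a subtree with at most two boundary edges, tabulate the minimum cost of a flow inside it for each of the $n^{O(1)}$ choices of flow values on these edges. Parallel tree contraction \cite{MR} combines such tables in $O(\log n)$ rounds of min-plus products, and reversing the contraction gives an optimal flow. By complementary slackness, we get an optimal primal solution by turning the constraints with positive flow into equations and solving the resulting difference constraints. This is a shortest path computation, which is in NC.

Each slope of $\opt_I$ equals $-1/2$ times the total value of some basic flow on the arcs of the third line. These arcs all cross between the $X$-nodes and the $Y$-nodes in the same direction. The supplies of the $X$-nodes sum to zero, so the same amount returns on an arc of the equation $X_r^+=Y_r^+$. It is therefore at most $4n$, and there are at most $4n+1$ slopes. \qed
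\end{proof}

\section{Folding paths}
\label{sec:fold}

From now on let $D\ge2$. Let $F=-F$ be the set of linear functionals that define the facets of $B$, so that $\|x\|=\max_{g\in F}g(x)$. Constants may depend on the norm.

Instead of adding $\tau$ to the restrictions, we let the signal leave the root at time $-\tau$. We call $d(v):=d_\pi(v)-\tau$ the \emph{arrival time} at $v$. A \emph{cherry} is a Steiner point whose children are two terminal leaves.

\begin{proposition}\label{prop:basic}
(i) If $h:\R^D\to\R$ is $1$-Lipschitz, then $d(v)+h(\pi(v))$ does not decrease along a path leading away from the root.

(ii) For $g\in F$ and $R>0$ there is a rational vector $b$ of integral norm such that $\|b+x\|\ge\|b\|+g(x)$ for all $x$, with equality if $\|x\|\le R$.
\end{proposition}
\begin{proof}
Along an edge, $h$ drops by at most the length of the edge. This gives (i). For (ii), take a large integer multiple of a rational point in the relative interior of the facet of $g$. \qed
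\end{proof}

Given $\rho_1,\dots,\rho_m>0$, we say that $z_0$ \emph{folds to zero} if the recursion $z_i=|z_{i-1}-\rho_i|$ ends with $z_m=0$. This recursion describes the load difference in list scheduling on two machines. We include a short proof of the following known result.

\begin{lemma}[Helmbold and Mayr \cite{HM}, see also \cite{GHR}]\label{lem:hm}
Given positive integers $\rho_1,\dots,\rho_m$ in binary, it is P-complete to decide whether $0$ folds to zero.
\end{lemma}
\begin{proof}
Membership in P is clear. We reduce from the value problem for NOR circuits with fan-in at most two, where a gate without inputs is true. Number the gates $1,\dots,h$ in topological order, lead the output wire into a dummy gate $h+1$, and put $\omega_j=6^{h+2-j}$. Before gate $i$ is processed, the current value will be $\sum_{j\ge i}n_j\omega_j$, where $n_j\le2$ counts the true wires into $j$ from gates before $i$.

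For $\Delta\ge0$, the operation $(\rho,\Delta)$ folds at $\rho$ and then at $\rho+\Delta$. It maps $z\in[0,\rho]$ to $z+\Delta$, and $z\ge2\rho+\Delta$ to $z-2\rho-\Delta$. To process gate $i$, let $2\Delta$ be the sum of $\omega_j$ over all wires $(i,j)$, and let $z'=\sum_{j>i}n_j\omega_j$. Then $z'+2\Delta<\omega_i/2$. Apply $(3\omega_i,\Delta)$, $(\omega_i/2,\Delta)$ and $(\omega_i/2,0)$. The result is $z'+2\Delta$ if $n_i=0$, and $z'$ otherwise, as required. The final value is zero if and only if the output is false. \qed
\end{proof}

We now express folding by a tree. Choose $g\in F$, a rational unit vector $e_0$ with $g(e_0)=0$, and $f_0\in F$ with $f_0(e_0)=1$. Proposition~\ref{prop:basic} with $R=1$ gives a vector $b$ such that
\begin{equation}\label{eq:flat}
 \|ye_0+b\|=\|ye_0-b\|=\|b\|\qquad\text{for }|y|\le1.
\end{equation}
Let $\rho_1,\dots,\rho_m>0$ have sum at most $1/8$. Let $\Theta\ge0$ be an integer, and let $\theta_1,\dots,\theta_m\ge0$ satisfy $\theta_i+\rho_i\in\Z$ for $i\ge2$. We set
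\[
 M=m+2,\qquad A_i=\sum_{j=1}^i(1-\rho_j),\qquad \gamma_i=\|b\|+A_{i-1}+A_i-\rho_i,
\]
and define positive integers $k_m,\dots,k_1$ by
\begin{equation}\label{eq:k}
 k_m=2m+3+2\Theta,\qquad k_{i-1}=k_i+2(\theta_i+\rho_i)+4\Theta.
\end{equation}

The \emph{folding tree} contains a path, the \emph{spine}, from $r$ to a second terminal at the origin. The inner vertices of the spine form $m$ consecutive sections (see Figure~\ref{fig:tree}). Section $i$ begins with $k_i$ Steiner points, each adjacent to its own terminal at $(-1)^ie_0$. The first of these terminals is called $t_i$. The section ends with one more Steiner point, which carries a cherry with terminals $t_i^\pm$ at $\pm b$.

There are no length restrictions. Instead we minimize
\begin{equation}\label{eq:chat}
 \hat c(\pi)=c(\pi)+\sum_{i=1}^m\Big[\theta_i\big(d(t_i)-2i+2\big)+\psi\big(d(t_i^+)-\gamma_i\big)+\psi\big(d(t_i^-)-\gamma_i\big)\Big],
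\end{equation}
where $\psi(\xi)=\Theta\xi+M\max\{0,\xi\}$. We call the added terms \emph{delay costs}.

\begin{figure}[ht]
\begin{center}
\begin{tikzpicture}[scale=0.9,
 te/.style={draw,fill=black,inner sep=1.6pt},
 st/.style={circle,draw,fill=white,inner sep=1.3pt}]
 \draw[dashed] (0,0)--(2,0);
 \draw (2,0)--(7,0);
 \draw[dashed] (7,0)--(9.5,0);
 \foreach \x in {2,3,5}{
  \draw (\x,0)--(\x,1);
  \node[st] at (\x,0) {};
  \node[te] at (\x,1) {};}
 \node at (4,0.55) {$\cdots$};
 \node at (1.65,1) {$t_i$};
 \node at (3.5,1.55) {$k_i$ terminals at $(-1)^ie_0$};
 \draw (7,0)--(7,0.55)--(6.5,1);
 \draw (7,0.55)--(7.5,1);
 \node[st] at (7,0) {};
 \node[st] at (7,0.55) {};
 \node[te,label=above:$t_i^-$] at (6.5,1) {};
 \node[te,label=above:$t_i^+$] at (7.5,1) {};
 \node[te,label=left:$r$] at (0,0) {};
 \node[te] at (9.5,0) {};
\end{tikzpicture}
\end{center}
\caption{The topology of section $i$. Consecutive sections are pulled in opposite directions, so the embedded spine runs back and forth.}
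\label{fig:tree}
\end{figure}

The next lemma is the core of the reduction. It says that the optimum lies on or above a known parabola, and touches it exactly at the points that fold to zero.

\begin{lemma}\label{lem:fold}
There is a monic quadratic polynomial $Q$ such that the following holds for all $z_0\in[0,1/8]$ and $\tau=2z_0$.
\begin{enumerate}
\item[(i)] Every embedding satisfies $\hat c(\pi)\ge Q(z_0)$. The inequality is strict unless $z_0$ folds to zero.
\item[(ii)] If $z_0$ folds to zero, then equality holds for an embedding with all Steiner points in $B$, $d(t_i)\in[2i-2,2i-1]$ and $d(t_i^\pm)\in[\gamma_i-1,\gamma_i]$ for all $i$.
\end{enumerate}
\end{lemma}
\begin{proof}
Given $\pi$, let $x(v)$ be the point of $[-1,1]$ closest to $f_0(\pi(v))$. This is a $1$-Lipschitz function of $\pi(v)$. Let $y_i$ be the maximum of $(-1)^ix(v)$ over the first $k_i$ spine vertices of section $i$, attained at $v_i$. Put $v_0=r$, $u_0=-z_0$ and $u_i=u_{i-1}+y_i$. We claim that
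\begin{equation}\label{eq:u}
 d(v)+(-1)^ix(v)\ge2u_i\qquad\text{for $v=v_i$ and all its descendants}.
\end{equation}
By Proposition~\ref{prop:basic} it suffices to check $v=v_i$. The case $i=0$ is clear. For $i\ge1$, the claim for $i-1$ gives $d(v_i)\ge2u_{i-1}+y_i=u_{i-1}+u_i$, and the claim for $i$ follows.

For $i\ge1$ define $z_i=A_i-u_i$ and
\[
 \alpha_i=z_i-z_{i-1}+\rho_i=1-y_i\in[0,2],\qquad \beta_i=z_i+z_{i-1}-\rho_i.
\]
By (\ref{eq:u}), the spine has length at least $2u_m-2u_0$, and $d(t_i)\ge2u_{i-1}+1$. Each of the $k_i$ edges to the terminals at $(-1)^ie_0$ has length at least $\alpha_i$. The two terminal edges of a cherry have total length at least $2\|b\|$. Therefore the mean of $d(t_i^+)$ and $d(t_i^-)$ is at least $d(v_i)+\|b\|\ge\gamma_i-\beta_i$. As $\psi$ is convex and non-decreasing, we obtain
\begin{equation}\label{eq:lower}
 \hat c(\pi)\ge L(z_0,\dots,z_m)+2M\sum_{i=1}^m\max\{0,-\beta_i\}
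\end{equation}
with the affine function
\begin{equation}\label{eq:L}
\begin{split}
 L={}&2(A_m-z_m+z_0)+2m\|b\|\\
 &+\sum_{i=1}^m\big[k_i\alpha_i+\theta_i(2A_{i-1}-2z_{i-1}-2i+3)-2\Theta\beta_i\big].
\end{split}
\end{equation}
By (\ref{eq:k}), the coefficient of $z_{i-1}$ in $L$ is $2\rho_i$ for $2\le i\le m$, and that of $z_m$ is $2m+1$. The products $\alpha_i\beta_i=z_i^2-(z_{i-1}-\rho_i)^2$ telescope:
\[
 \sum_{i=1}^m\alpha_i\beta_i=z_m^2-(z_0-\rho_1)^2+\sum_{i=2}^m(2\rho_iz_{i-1}-\rho_i^2).
\]
Hence the right side of (\ref{eq:lower}) equals $Q(z_0)+E$, where
\begin{align}
 Q(z_0)&=L(z_0,0,\dots,0)+(z_0-\rho_1)^2+\sum_{i=2}^m\rho_i^2,\label{eq:Q}\\
 E&=\sum_{i=1}^m\big(\alpha_i\beta_i+2M\max\{0,-\beta_i\}\big)+z_m(2m+1-z_m).\nonumber
\end{align}
Note that $2z_i=\alpha_i+\beta_i$ and $z_m=z_0+\sum_i(\alpha_i-\rho_i)\in[-1/8,\,2m+1/8]$.

The $i$-th summand of $E$ is at least $(2m+2)\max\{0,-\beta_i\}$. The last term is non-negative if $z_m\ge0$, and otherwise it is at least $(2m+2)z_m\ge(m+1)\beta_m$. Thus $E>0$ if some $\beta_i$ is negative. If none is, then all $z_i$ and all terms of $E$ are non-negative. In this case $E=0$ forces $z_i=|z_{i-1}-\rho_i|$ for all $i$, and $z_m=0$. This proves (i).

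For (ii), define $z_i$ by the folding recursion and $\alpha_i,\beta_i$ as above. Then $z_i\in[0,1/8]$. The numbers $\alpha_i,\beta_i$ have product $0$ and sum $2z_i$, so they lie in $[0,1/4]$. Place all Steiner points of section $i$, including its cherry, at $(-1)^i(1-\alpha_i)e_0$. By (\ref{eq:flat}) all estimates above are tight, and $E=0$. The arrival times $d(t_i)=2A_{i-1}-2z_{i-1}+1$ and $d(t_i^\pm)=\gamma_i-\beta_i$ lie in the stated intervals. \qed
\end{proof}

This already has a consequence for the rectilinear plane, if violated restrictions are penalized rather than forbidden. Objectives of this kind are considered in \cite{HR}.

\begin{corollary}
In the rectilinear plane, given rational $l_t,\omega_t\ge0$ and $K$ in binary, it is P-complete to decide whether there is an embedding with $c(\pi)+\sum_{t\in T}\omega_t\max\{0,d_\pi(t)-l_t\}\le K$.
\end{corollary}
\begin{proof}
The problem is a linear program. Scale the numbers of Lemma~\ref{lem:hm} to have sum at most $1/8$, and take $z_0=0$, $\Theta=0$, $\theta_i=1-\rho_i$ and $K=Q(0)$. Replacing $d(t_i)-2i+2$ in (\ref{eq:chat}) by its positive part preserves both parts of Lemma~\ref{lem:fold}. \qed
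\end{proof}

\section{Magnets, pins and gauges}
\label{sec:parts}

It remains to remove the delay costs and the long numbers. For this we use a more convenient language. In an \emph{extended instance} the terminals are leaves without length restrictions, and every vertex has at most two children. A Steiner point $v$ may have one of three special types, and it has a child unless it is a pin or a gauge.
\begin{itemize}
\item A \emph{magnet} with strength $k\in\mathbb N$ and target $x$ has one child. It adds $k\|\pi(v)-x\|$ to the cost.
\item A \emph{pin} with ends $x_1,x_2$ has at most one child. It must be placed in the convex set
\[
 [x_1,x_2]:=\{x:\|x-x_1\|+\|x-x_2\|=\|x_1-x_2\|\}.
\]
We allow $x_1\ne x_2$ only if $B$ is a parallelotope. If $x_1=x_2$, we speak of a pin \emph{at} $x_1$.
\item A \emph{gauge} $(g,l)$ with $g\in F$ is a leaf. Its \emph{slack} $l-d(v)-g(\pi(v))$ must be non-negative.
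\end{itemize}
An embedding is feasible if it respects all pins and gauges. Its cost $c(\pi)$ is its length plus the terms of the magnets.

\begin{lemma}\label{lem:remove}
Fix $R>0$. Let $J$ be an extended instance that has, for $\tau=0$, a feasible embedding $\sigma$ of cost at most $U\in\mathbb N$ in which all slacks are at least $1/2$. Then there are an ordinary instance $I$ with full topology and a number $C_0$ such that for all $\tau\ge0$:
\begin{enumerate}
\item[(i)] Every feasible embedding of $I$ of cost $C_0+C$ yields a feasible embedding of $J$ of cost at most $C$.
\item[(ii)] Every feasible embedding of $J$ of cost $C$ with all vertices in the ball $RB$ yields a feasible embedding of $I$ of cost $C_0+C$.
\end{enumerate}
The size of $I$ is linear in the size of $J$, plus the total strength of the magnets, plus $U$ times the number of pins.
\end{lemma}
\begin{proof}
Let $b_g$ be the vector of Proposition~\ref{prop:basic} for $g$ and $R$, and let $W=4U+2$. We make the following replacements.
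\begin{itemize}
\item A magnet becomes a path of $k$ Steiner points, each with a terminal at the target.
\item A pin becomes a path of $W$ Steiner points, each carrying a cherry with terminals at $x_1$ and $x_2$.
\item A gauge $(g,l)$ becomes a cherry with terminals at $\pm b_g$. The terminal at $-b_g$ gets the restriction $l+\|b_g\|$.
\end{itemize}
Each new path runs from the parent of the replaced vertex towards its child, if there is one. All other terminals are unrestricted. Finally we suppress Steiner points of degree $2$. This is immaterial, as such a point can be placed at its parent. Let $C_0$ be the sum, over all new cherries, of the distance between their two terminals.

For (ii), put all new Steiner points at the position of the vertex they replace. By Proposition~\ref{prop:basic}, the cherry of a gauge has length $2\|b_g\|$, and its restriction says that the slack is non-negative.

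For (i), we first show that a tree joining a point $x_0$ to the ends $x_1,x_2$ of a pin has length at least $\|x_1-x_2\|+\operatorname{dist}(x_0,[x_1,x_2])$. This is clear if $x_1=x_2$. Otherwise choose $r_0,r_1,r_2\ge0$ with $r_i+r_j=\|x_i-x_j\|$ for $i\ne j$. The tree has length at least $r_0+r_1+r_2$. The balls of radius $r_i$ around $x_i$ are pairwise intersecting parallel boxes, so they have a common point. It lies in $[x_1,x_2]$, at distance at most $r_0$ from $x_0$.

Now let $\pi$ be feasible for $I$. On the path of each magnet or pin, keep a Steiner point closest to the target or to $[x_1,x_2]$, and shortcut the others. This gives an embedding $\pi_1$ of $J$. It respects the gauges by Proposition~\ref{prop:basic}, and
\[
 c(\pi)\ge C_0+c(\pi_1)+W\Delta,
\]
where $\Delta$ is the total distance of the pins from their sets. Move each pin to a closest point of its set, and call the result $\pi_2$. Pins have degree at most $2$, so the cost and every arrival time grow by at most $2\Delta$. By convexity, $(\pi_2+4\Delta\sigma)/(1+4\Delta)$ is feasible for $J$. Its cost is at most $c(\pi_1)+2\Delta+4\Delta U\le c(\pi)-C_0$. \qed
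\end{proof}

For the rest of the paper we assume that $B$ is not a parallelogram. The next lemma is the only place where this is needed. It provides a constraint on a line whose slope is different from $0$ and $\pm1$.

\begin{lemma}\label{lem:sensor}
There are a rational unit vector $e$, a functional $f\in F$ with $f(e)=1$, a rational $s\in(0,1)$ and an integer $\kappa$ with the following property. For every $l$ and $\epsilon\in\{1,-1\}$ one can attach to a vertex $v$ a subtree of constant size, called a \emph{sensor} $(\epsilon,l)$, such that:
\begin{enumerate}
\item[(i)] In every feasible embedding the sensor costs at least $\kappa$, and
\[d(v)+\epsilon sf(\pi(v))\le l.\]
\item[(ii)] If $\pi(v)=ye$ with $|y|\le3$, then the sensor can be embedded at cost $\kappa$ within a ball of constant radius around the origin, respecting its pins, so that all its gauges have slack $l-d(v)-\epsilon sy$.
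\end{enumerate}
\end{lemma}
\begin{proof}
It suffices to treat $\epsilon=1$, since reflection in the origin gives the other case. Fix a basis $g_1,\dots,g_D\in F$ of the dual space. Choose $f=\sum_j\mu_jg_j\in F$ such that $\mu=\sum_j|\mu_j|$ is maximum. Then $\mu\ge1$. By changing signs of the $g_j$ we may assume that all $\mu_j\ge0$.

\emph{Case 1: $\mu>1$.} Put $s=1/\mu$ and $\kappa=0$, and define $e$ by $g_j(e)=s$ for all $j$. Then $f(e)=1$, and $g(e)\le1$ for all $g\in F$ by the choice of $f$. So $\|e\|=1$. The sensor is a binary tree whose leaves are the gauges $(g_j,l)$. By Proposition~\ref{prop:basic}, they imply $d(v)+g_j(\pi(v))\le l$. Averaging with the weights $s\mu_j$ gives (i). For (ii), place the whole sensor at $\pi(v)$.

\emph{Case 2: $\mu=1$.} Then $\|x\|=\max_j|g_j(x)|$, so $B$ is a parallelotope and $D\ge3$. Use the $g_j$ as coordinates, omitting trailing zeros. We now take
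\[
 f=g_1,\quad e=(1,\tfrac13),\quad s=\tfrac13,\quad\kappa=6,
\]
and we put $u=(1,-1)$, $u'=(1,1)$ and $h=(g_1-g_2)/2$. The functional $h$ is $1$-Lipschitz.

The top vertex of the sensor has two children, the gauge $(g_2,l)$ and a Steiner point $w$. The children of $w$ are a pin $w^+$ with ends $3u\pm3u'$ and a pin $w^-$ with ends $-3u\pm3u'$. The child of $w^-$ carries the two gauges $(g_3,l+3)$ and $(-g_3,l+3)$.

Between the ends of either pin, both $g_1$ and $g_2$ grow by $6$, which is the distance of the ends. So both grow at unit speed along every shortest path, and a feasible embedding has $h(\pi(w^\pm))=\pm3$. Hence the sensor costs at least $6$. The last two gauges imply $d(w^-)\le l+3$. Proposition~\ref{prop:basic} now gives $d(v)+h(\pi(v))\le l$ and $d(v)+g_2(\pi(v))\le l$. As $\frac23h+\frac13g_2=sf$, we obtain (i).

For (ii), write $ye=\frac y3u+\frac{2y}3u'$. Place $w^\pm$ and its descendants at $\pm3u+\frac{2y}3u'$, and the rest of the sensor at $ye$. The edges from $w$ to $w^\pm$ have length $3\mp y/3$, and every slack equals $l-d(v)-y/3$. \qed
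\end{proof}

\section{Simulating delay costs}
\label{sec:chains}

Write $(1-s)/(1+s)=a/q$ with coprime integers $0<a<q$. We will generate numbers with denominator $q^N$ one digit at a time, using $N$ sensors in a row.

A \emph{chain} is specified by a sign $\epsilon$, integers $w_1,\dots,w_N\ge0$ and numbers $\nu_0,\dots,\nu_N$ with $\nu_j-\nu_{j-1}\in[2,4]$. It consists of a path
\[
 o_0,\ m_1,v_1,o_1,\ \dots,\ m_N,v_N,o_N.
\]
Each $o_j$ is a pin at the origin. Each $m_j$ is a magnet with target $3e$ and strength $k'_j=2+2\sum_{i\ge j}w_i$. Each $v_j$ carries a sensor $(\epsilon,l_j)$, where
\[
 l_j=\tfrac{1-\epsilon s}2\,\nu_{j-1}+\tfrac{1+\epsilon s}2\,\nu_j.
\]
The chain expresses the following system in the deviations $\xi_j$ from the times $\nu_j$:
\begin{equation}\label{eq:chain}
\begin{aligned}
 a\xi_{j-1}+q\xi_j&\le0\quad(1\le j\le N)&&\text{if }\epsilon=1,\\
 q\xi_{j-1}+a\xi_j&\le0\quad(1\le j\le N)&&\text{if }\epsilon=-1.
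\end{aligned}
\end{equation}

\begin{lemma}\label{lem:chain}
Let $C=\sum_{j=1}^N\big(\kappa+3k'_j-w_j(\nu_j-\nu_0)\big)$, and let $d(o_0)=\nu_0+\xi_0$. For every feasible embedding of the chain there are $\xi_1,\dots,\xi_N$ satisfying (\ref{eq:chain}) such that
\[
 d(o_N)\ge\nu_N+\xi_N\qquad\text{and}\qquad\text{cost}\ \ge C-\sum_{j=1}^Nw_j(\xi_j-\xi_0).
\]
Conversely, every solution of (\ref{eq:chain}) in $[-1,1]^{N+1}$ comes from a feasible embedding, within a ball of constant radius, for which both inequalities are tight.
\end{lemma}
\begin{proof}
Put $y_j=f(\pi(m_j))$, $\delta_0=d(o_0)$, $\delta_j=\delta_{j-1}+2y_j$ and $\xi_j=\delta_j-\nu_j$. The path from $o_{j-1}$ to $o_j$ has length at least $2y_j$, so $d(o_j)\ge\delta_j$. By Lemma~\ref{lem:sensor} and Proposition~\ref{prop:basic},
\[
 l_j\ge d(m_j)+\epsilon sy_j\ge\delta_{j-1}+(1+\epsilon s)y_j=\tfrac{1-\epsilon s}2\,\delta_{j-1}+\tfrac{1+\epsilon s}2\,\delta_j.
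\]
This is (\ref{eq:chain}). The cost is at least
\[
 \sum_j\big(\kappa+2y_j+k'_j(3-y_j)\big)=\sum_j(\kappa+3k'_j)-\sum_jw_j(\delta_j-\delta_0),
\]
which is the stated bound. Conversely, a solution in $[-1,1]^{N+1}$ defines numbers $y_j\in[0,3]$. Place $m_j$ and $v_j$ at $y_je$, and embed the sensors by Lemma~\ref{lem:sensor}(ii). \qed
\end{proof}

A subtree rooted at a pin $o_0$ \emph{simulates} a function $\varphi$ \emph{on} an interval $Z$ if two conditions hold. First, for every real arrival time $\delta=d(o_0)$, each feasible embedding of the subtree costs at least $\varphi(\delta)$. Second, for $\delta\in Z$ this bound is attained within a ball of constant radius. The \emph{resting embedding} of a chain is the one with $y_j=0$ for all $j$ and with the sensors embedded by Lemma~\ref{lem:sensor}(ii).

\begin{lemma}\label{lem:simulate}
Let $N\ge1$.
\begin{enumerate}
\item[(a)] Let $\nu\in\Z$ and $\vartheta\in q^{-N}\Z$. There is a chain that simulates $C+\theta(\delta-\nu)$ on $[\nu,\nu+1]$, where $C\in\Z$, $\theta\equiv\vartheta\pmod1$ and $0\le\theta=O(N)$. Its magnets have strength $O(N)$. In its resting embedding all slacks are at least $\nu+3/2-\delta$.
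\item[(b)] Let $\gamma\in q^{-N}\Z$ and $M\in\mathbb N$. There is a chain with one additional gauge that simulates
\[
 C+NM(\delta-\gamma)+M\max\{0,\delta-\gamma\}
\]
on $[\gamma-1,\gamma]$, where $C\in q^{-N}\Z$. Its magnets have strength $O(NM)$. In its resting embedding all slacks are at least $\gamma-\delta$.
\end{enumerate}
In both cases the chain has $O(N)$ vertices, and the bounds of all gauges are multiples of $1/(a+q)$.
\end{lemma}
\begin{proof}
Let $a_0$ be an inverse of $a$ modulo $q$. Then $\bar a=(1-(1-aa_0)^N)/a$ is an integer with $a\bar a\equiv1\pmod{q^N}$. For $x\in q^{-N}\Z$, let $\eta_j\in[0,1)$ be the fractional part of $(-q\bar a)^jx$. Then
\begin{equation}\label{eq:digits}
 \eta_0\equiv x\pmod 1,\qquad \eta_N=0,\qquad q\eta_{j-1}+a\eta_j\in\Z\quad(1\le j\le N).
\end{equation}
We use this sequence as a dual solution in (a), and as a primal solution in (b).

(a) Take $x=\bar a\vartheta$, $\epsilon=1$, $\nu_j=\nu+3j$ and $w_j=q\eta_{j-1}+a\eta_j$. The $w_j$ are integers in $[0,a+q)$, and $l_j=(a\nu_{j-1}+q\nu_j)/(a+q)\ge\nu+3/2$. Multiply the $j$-th inequality of (\ref{eq:chain}) by $\eta_{j-1}$ and add. This gives
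\[
 a\eta_0\xi_0+\sum_{j=1}^Nw_j\xi_j\le0.
\]
By Lemma~\ref{lem:chain} the cost is at least $C+\theta\xi_0$, where $\theta=a\eta_0+\sum_jw_j\equiv\vartheta\pmod1$. For $\xi_0\in[0,1]$, equality is attained by $\xi_j=(-a/q)^j\xi_0$.

(b) Take $x=\gamma$, $\epsilon=-1$, $\nu_j=\lfloor\gamma\rfloor+3j+\eta_j$ and $w_j=M$. Then $\nu_0=\gamma$ and $l_j\ge\gamma$. By (\ref{eq:digits}), both $(a+q)l_j=q\nu_{j-1}+a\nu_j$ and $\nu_N$ are integers. Attach the gauge $(f,\nu_N)$ to $o_N$. It forces $\xi_N\le0$. In the embeddings that we construct, it is placed at the origin.

Let $\lambda_1\in[0,1]$ and $\lambda_{j+1}=\frac aq(1-\lambda_j)$, so that all $\lambda_j$ lie in $[0,1]$. Multiply the $j$-th inequality of (\ref{eq:chain}) by $\lambda_j/a$, multiply $\xi_N\le0$ by $1-\lambda_N$, and add. We get
\[
 \frac qa\lambda_1\xi_0+\sum_{j=1}^N\xi_j\le0.
\]
The choices $\lambda_1=0$ and $\lambda_1=a/q$ show that $-\sum_{j\ge1}\xi_j\ge\max\{0,\xi_0\}$. The lower bound now follows from Lemma~\ref{lem:chain}. For $\xi_0\in[-1,0]$ it is attained by $\xi_1=\dots=\xi_N=0$. \qed
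\end{proof}

A chain can be moved from the origin to any point $x$. To do so, translate the targets of its magnets and the ends of its pins by $x$, and replace each gauge $(g,l)$ by $(g,l+g(x))$.

\section{The lower bounds}
\label{sec:lower}

We now attach chains to the folding tree. Let $\bar\rho_1,\dots,\bar\rho_m$ be positive integers, let $N$ be minimal with $q^N\ge8\sum_i\bar\rho_i$, and put $\rho_i=\bar\rho_i/q^N$.

\begin{lemma}\label{lem:main}
From $\bar\rho_1,\dots,\bar\rho_m$ one can construct in logarithmic space a feasible instance $I$ with full topology and $O((m+N)^6)$ vertices, and a monic quadratic polynomial $Q^*$, such that
\[
 \opt_I(2z_0)\ge Q^*(z_0)\qquad\text{for all }z_0\in[0,1/8],
\]
with equality if and only if $z_0$ folds to zero under $\rho_1,\dots,\rho_m$.

The terminals lie in a finite set of rational points that depends only on the norm. The finite restrictions are $O(m+N)$ and have a constant common denominator. The number $Q^*(0)$ is an integer whose absolute value is polynomial in $m+N$.
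\end{lemma}
\begin{proof}
Put $M=m+2$ and $\Theta=NM$. For $i\ge2$, apply Lemma~\ref{lem:simulate}(a) with $\nu=2i-2$ and $\vartheta=-\rho_i$, and let $\theta_i$ be the resulting slope. Then $\theta_i+\rho_i\in\Z$. This determines the folding tree, since (\ref{eq:k}) does not involve $\theta_1$. Replace $t_i$ by its chain, moved to $p(t_i)$. In the same way, replace each of $t_i^+$ and $t_i^-$, for $i\ge1$, by the chain of Lemma~\ref{lem:simulate}(b) with $\gamma=\gamma_i$. Let $C_1\in q^{-N}\Z$ be the sum of the constants $C$ of all these chains.

By (\ref{eq:L}) and (\ref{eq:Q}), the number $Q(0)-\theta_1$ lies in $q^{-2N}\Z$ and does not depend on $\theta_1$. Hence Lemma~\ref{lem:simulate}(a), with $\nu=0$ and with $2N$ in place of $N$, gives a chain for $t_1$ whose slope $\theta_1$ makes $Q(0)+C_1$ an integer. Let $C_2\in\Z$ be its constant, and let $J$ be the resulting extended instance.

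Up to their constants, the chains simulate the delay costs in (\ref{eq:chat}) on the intervals of Lemma~\ref{lem:fold}(ii). Thus, for $\tau=2z_0$, every feasible embedding of $J$ costs at least $Q(z_0)+C_1+C_2$, and strictly more unless $z_0$ folds to zero. If it does, the bound is attained within a ball of some constant radius $R$.

Let $\sigma$ place all Steiner points of the folding tree at the origin, and all chains in their resting embeddings. We may take $R$ large enough for $\sigma$ as well. For $\tau=0$ we have $d(t_i)=1$ and $d(t_i^\pm)=\|b\|\le\gamma_i-3/4$. By Lemma~\ref{lem:simulate}, all slacks are at least $1/2$. So Lemma~\ref{lem:remove} turns $J$ into a feasible ordinary instance $I$. Its constant $C_0$ is an integer, because the $\|b_g\|$ are integers and the ends of a pin have distance $0$ or $6$. As the optimum of $I$ is attained, $Q^*=Q+C_0+C_1+C_2$ has the required relation to $\opt_I$, and $Q^*(0)\in\Z$.

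It remains to check the sizes. We have $k_i=O(m^2N)$, so the folding tree has $O(m^3N)$ vertices. The $3m$ chains contain $O(mN)$ pins, and magnets of total strength $O(m^2N^2)$. Hence $c(\sigma)=O((m+N)^4)$, and $I$ has $O((m+N)^6)$ vertices. The explicit formulas bound $Q(0)$, $C_0$, $C_1$ and $C_2$ by a polynomial in $m+N$.

The chains sit at the four points $\pm e_0$ and $\pm b$. So only a constant number of positions occur, and the gauge bounds keep a constant common denominator. These bounds are $O(m+N)$. Finally, all numbers are obtained by a constant number of rounds of iterated sums, iterated products and divisions with remainder. These operations can be done in logarithmic space \cite{HAB}. \qed
\end{proof}

Both lower bounds follow from this lemma.

\begin{theorem}\label{thm:hard}
Fix a rational polyhedral norm whose unit ball is neither a segment nor a parallelogram. Then the decision problem is P-complete under logspace reductions. This holds even if the topology is full, all numbers including $K$ are integers written in unary, and all terminals lie in a finite set that depends only on the norm.
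\end{theorem}
\begin{proof}
The problem is in P by linear programming. Apply Lemma~\ref{lem:main} to an instance of the problem of Lemma~\ref{lem:hm}, and let $K=Q^*(0)$. Then $\opt_I(0)\le K$ if and only if $0$ folds to zero. Multiplying all positions, all restrictions and $K$ by a suitable constant makes them integral, and they remain polynomially bounded. Infinite restrictions can be replaced by $|K|$ without changing the answer. \qed
\end{proof}

\begin{theorem}\label{thm:curve}
Fix a rational polyhedral norm whose unit ball is neither a segment nor a parallelogram. For infinitely many $n$ there is an integral instance with a full topology on $n$ vertices whose trade-off curve has $2^{\Omega(n^{1/6})}$ linear pieces. Its terminals lie in a finite set that depends only on the norm, and its finite restrictions are $O(n)$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:main} with $\bar\rho_i=2^{m-i}$. Then $N=O(m)$ and $m\le n=O(m^6)$. Let $q^Nz_0$ be an odd integer in $(0,2^m)$. By induction, $q^Nz_i$ is an odd integer in $(0,2^{m-i})$ for all $i<m$. Hence $z_{m-1}=\rho_m$, and $z_0$ folds to zero.

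So the graph of $\opt_I$ contains $2^{m-1}$ points of a parabola. A linear piece contains at most two of them, and there are at least $2^{m-2}$ pieces. Scaling by a constant makes the instance integral. \qed
\end{proof}

We close with the two simplest examples. For the hexagonal norm we can take $g_1=x$, $g_2=y$ and $f=x+y$, which gives $s=1/2$ and $a/q=1/3$. In rectilinear $3$-space, $f=x+y+z$ is the sum of the three functionals $-x+y+z$, $x-y+z$ and $x+y-z$. Thus $s=1/3$ and $a/q=1/2$. In this space, the chain of Lemma~\ref{lem:simulate}(b) for $\gamma=5/8$ and $N=3$ has $(\nu_0,\dots,\nu_3)=(5/8,\,15/4,\,13/2,\,9)$. In terms of $\delta_j=\nu_j+\xi_j$, it imposes
\[
 2\delta_0+\delta_1\le5,\qquad2\delta_1+\delta_2\le14,\qquad2\delta_2+\delta_3\le22,\qquad\delta_3\le9.
\]
These inequalities have integral data, and they can all be tight only if the signal arrives at time $\delta_0=5/8$.

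\begin{thebibliography}{99}

\bibitem{BHMRV} C.~Bartoschek, S.~Held, J.~Ma{\ss}berg, D.~Rautenbach, and J.~Vygen. The repeater tree construction problem. \emph{Information Processing Letters}, 110(24):1079--1083, 2010.

\bibitem{BN} A.~Ben-Tal and A.~Nemirovski. On polyhedral approximations of the second-order cone. \emph{Mathematics of Operations Research}, 26(2):193--205, 2001.

\bibitem{CEHRW} J.~Cslovjecsek, F.~Eisenbrand, C.~Hunkenschr\"oder, L.~Rohwedder, and R.~Weismantel. Block-structured integer and linear programming in strongly polynomial and near linear time. In \emph{Proc.\ SODA}, 2021. arXiv:2002.07745.

\bibitem{DLR} D.~Dobkin, R.~J. Lipton, and S.~Reiss. Linear programming is log-space hard for P. \emph{Information Processing Letters}, 8(2):96--97, 1979.

\bibitem{DLY} S.~Dong, Y.~T. Lee, and G.~Ye. A nearly-linear time algorithm for linear programs with small treewidth: a multiscale representation of robust central path. In \emph{Proc.\ STOC}, 2021. arXiv:2011.05365.

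\bibitem{GHR} R.~Greenlaw, H.~J. Hoover, and W.~L. Ruzzo. \emph{Limits to Parallel Computation: P-Completeness Theory}. Oxford University Press, 1995.

\bibitem{HR} S.~Held and B.~Rockel. Exact algorithms for delay-bounded Steiner arborescences. In \emph{Proc.\ 55th Design Automation Conference}, 2018.

\bibitem{HM} D.~Helmbold and E.~W. Mayr. Fast scheduling algorithms on parallel computers. In \emph{Advances in Computing Research}, volume~4, pages 39--68. JAI Press, 1987.

\bibitem{HAB} W.~Hesse, E.~Allender, and D.~A.~M. Barrington. Uniform constant-depth threshold circuits for division and iterated multiplication. \emph{Journal of Computer and System Sciences}, 65(4):695--716, 2002.

\bibitem{Massberg} J.~Ma{\ss}berg. The rectilinear Steiner tree problem with given topology and length restrictions. arXiv:1412.5010, 2014.

\bibitem{MR} G.~L. Miller and J.~H. Reif. Parallel tree contraction and its application. In \emph{Proc.\ FOCS}, pages 478--489, 1985.

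\bibitem{MVV} K.~Mulmuley, U.~V. Vazirani, and V.~V. Vazirani. Matching is as easy as matrix inversion. \emph{Combinatorica}, 7(1):105--113, 1987.

\bibitem{PW} D.~Pr\r{u}\v{s}a and T.~Werner. Solving LP relaxations of some NP-hard problems is as hard as solving any linear program. \emph{SIAM Journal on Optimization}, 29(3):1745--1771, 2019.

\bibitem{Yarotsky} D.~Yarotsky. Error bounds for approximations with deep ReLU networks. \emph{Neural Networks}, 94:103--114, 2017.

\bibitem{Zadeh} N.~Zadeh. A bad network problem for the simplex method and other minimum cost flow algorithms. \emph{Mathematical Programming}, 5:255--266, 1973.

\end{thebibliography}

\end{document}
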